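\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Exact Law of Rank and Scaling Factor\\ for Wide LoRA Regression with Full-Batch AdamW}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-Rank Adapters (LoRA) multiply a rank-$r$ matrix product by a scaling factor $\gamma_r$. In the experiments that motivated rank-stabilized LoRA, raising the rank helped AdamW when $\gamma_r\propto1/\sqrt r$ and did not help when $\gamma_r\propto1/r$. The theory behind these factors controls the size of activations and gradients and does not determine the loss. We determine the loss for one adapter on a regression task whose input and output subspaces are in generic position. We consider full-batch AdamW with weight decay, from almost every initialization, in the successive limits of long training, small learning rate, large width and small $\epsilon$. We prove that it finds the globally best update of rank at most $r$ and nuclear norm at most $2r\gamma_r/(\pi\lambda^2)$, where $\lambda$ is the weight decay. The adapter therefore makes full use of its rank exactly when $\gamma_r$ is at least $\pi\lambda^2/2$ times the \emph{mean of the top $r$ singular values of the target}. It follows that $1/\sqrt r$ is the smallest order that works for all targets of bounded Frobenius norm, and that $1/r$ makes the loss plateau in the rank. A second theorem needs neither genericity nor large width. For smooth convex analytic losses and a tuned $\epsilon$, the rank of the bounded updates with which AdamW can compete is of order $\min\{r,r^2\gamma_r^2/\lambda^4\}$, and in the worst case no larger.
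\end{abstract}

\section{Introduction}

Low-Rank Adapters (LoRA) \cite{lora} are a standard way to fine-tune large language models. A user chooses a rank $r$ and a scaling factor $\gamma_r$, and three conventions compete: $\gamma_r\propto1/r$ \cite{lora,schulman}, $\gamma_r\propto1/\sqrt r$ \cite{rslora}, and constant $\gamma_r$ \cite{biderman}.

Kalajdzievski \cite{rslora} derived the factor $1/\sqrt r$, which defines rank-stabilized LoRA (rsLoRA), by asking that adapter outputs and gradients keep their order of magnitude under SGD. The practical case for it rests on a separate, empirical finding: under AdamW, larger ranks reach lower losses with $1/\sqrt r$, while with $1/r$ all ranks reach about the same loss. That paper notes that its theorem does not address performance. Later work has made the gap more visible. An analysis of the first steps of sign descent, a proxy for Adam, singles out $1/r$ \cite{mua}, whereas large hyperparameter sweeps with AdamW again favor $1/\sqrt r$ \cite{hidden}. What is missing is the loss that AdamW reaches, as a function of $r$, $\gamma_r$ and the task.

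In this paper we compute that function for regression tasks in generic position in a wide layer. The optimizer is full-batch AdamW with weight decay $\lambda$, run for a long time with a small learning rate and a small $\epsilon$. From almost every initialization it solves, in the limit, the nonconvex problem
\begin{equation}\label{eq:problem}
\text{minimize }\ell(M)\quad\text{subject to}\quad \rank M\le r,\qquad \|M\|_*\le\frac2\pi\,\frac{r\gamma_r}{\lambda^2},
\end{equation}
where $\ell$ is the loss, $M$ is the update in the coordinates of the task, and $\|\cdot\|_*$ is the nuclear norm. If the target has singular values $\sigma_1\ge\sigma_2\ge\cdots$, the best loss available at rank $r$ is reached if and only if
\begin{equation}\label{eq:law}
\gamma_r\ \ge\ \frac{\pi\lambda^2}{2}\cdot\frac{\sigma_1+\dots+\sigma_r}{r}.
\end{equation}
All three conventions are instances of \eqref{eq:law}. The worst case of the right side is of order $1/r$ over targets of bounded nuclear norm, $1/\sqrt r$ over targets of bounded Frobenius norm, and $1$ over targets of bounded spectral norm. With $\gamma_r\propto1/r$ the radius in \eqref{eq:problem} does not grow with the rank, which produces a plateau like the one observed in \cite{rslora}.

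We also prove versions for general convex losses, and two results that test the assumptions. One removes genericity and large width, at the price of constants and a tuned $\epsilon$. The other finds the same dependence on the spectrum, for flat spectra, after two steps of Adam without weight decay.

\section{Background and Relevant Works}

We first fix notation for LoRA and then describe the optimizer.

\subsection{Low-Rank Adapters (LoRA)}

We adapt one $d\times d$ weight matrix by adding
\[
\Delta=\gamma_rBA=\gamma_r\sum_{s=1}^r b_sa_s^T,\qquad B\in\R^{d\times r},\quad A\in\R^{r\times d},\quad\gamma_r>0 .
\]
We write $\theta=(A,B)$ for the trained parameters and $L(\Delta)$ for the loss.

Existing derivations of $\gamma_r$ concern magnitudes. These include the moment analysis of \cite{rslora}, the curvature matching at initialization of Zhang et al.\ \cite{hidden}, and the analysis of Chen, Villar and Hayou \cite{mua}. The last treats finitely many steps of sign descent on one example. For the standard initialization it holds $\eta^2r\gamma_r$ fixed as $r$ varies, where $\eta$ is the learning rate.

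Results on the final loss concern gradient methods and their landscapes. Rushka and Klabjan \cite{rushka} relate rank to accuracy for gradient flow on two model problems. For gradient descent, weight decay on the factors amounts to the penalty $(\lambda/\gamma_r)\|\Delta\|_*$ \cite{srebro,kobayashi}, and the resulting LoRA landscape is studied in \cite{jang,kim}. That penalty depends on $\gamma_r$ alone, while the radius in \eqref{eq:problem} depends on $r\gamma_r$. From this literature we borrow a second-order test along the weakest direction of the factors \cite{ha,kim}, and the idea of trading extra rank against the condition number \cite{zhang}.

\subsection{AdamW and Its Implicit Constraint}

Let $g_n$ be the gradient with respect to $\theta$ at step $n\ge0$. AdamW \cite{adamw} updates each entry by
\begin{equation}\label{eq:adamw}
\theta_{n+1}=(1-\eta\lambda)\theta_n-\eta\frac{\hat m_n}{\sqrt{\hat v_n}+\epsilon},\qquad
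\hat m_n=\frac{\sum_{j\le n}\beta_1^jg_{n-j}}{\sum_{j\le n}\beta_1^j},\qquad
\hat v_n=\frac{\sum_{j\le n}\beta_2^jg_{n-j}^2}{\sum_{j\le n}\beta_2^j}.
\end{equation}
We assume $0\le\beta_1<\sqrt{\beta_2}<1$ and $\eta\lambda\le1$, as the usual defaults satisfy. By Cauchy--Schwarz, $|\hat m_n|\le K\sqrt{\hat v_n}$, where $K^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$. So, for any sequence of gradients,
\begin{equation}\label{eq:speed}
\|\theta_n\|_\infty\le\|\theta_0\|_\infty+K\min\{n\eta,1/\lambda\}.
\end{equation}

Xie and Li \cite{xieli} showed that if full-batch AdamW converges, its limit is a KKT point of the loss on the cube $\|\theta\|_\infty\le1/\lambda$. For a factorized model this does not determine the loss; for example, $A=B=0$ is a KKT point. Kobayashi, Akram and von Oswald \cite{kobayashi} identify AdamW equilibria with those of an $L_2$ penalty under simplifying assumptions. Our Lyapunov function follows the convex-conjugate construction of Chen et al.\ \cite{lion}. The study of Adam through a differential equation and the {\L}ojasiewicz inequality appears in \cite{barakat}, and wide limits of Adam with a width-dependent $\epsilon$ appear in \cite{tp}. To our knowledge, no earlier result determines the loss that AdamW reaches on LoRA as a function of rank and scaling factor.

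\section{The Rank--Scaling Law}\label{sec:main}

Unless stated otherwise, the loss is real analytic, gradients are exact, and $\lambda,\epsilon>0$. The initialization $\theta_0$ has a density supported in the open cube $\|\theta\|_\infty<1/\lambda$. Thus $B_0$ may be arbitrarily small, but it is not exactly zero. We put
\[
\Gamma_r=\frac{r\gamma_r}{\lambda^2},\qquad S_r=\frac2\pi\Gamma_r,\qquad \zeta=\frac{d\epsilon}{\lambda}.
\]

\begin{definition}
An \textbf{end point} of AdamW from $\theta_0$ is a limit of points $\theta^{(\eta)}$ along a sequence $\eta\to0$, where $\theta^{(\eta)}$ is an accumulation point of the iterates \eqref{eq:adamw} with learning rate $\eta$.
\end{definition}

By \eqref{eq:speed} and compactness, end points exist. Moreover, any neighborhood of the set of end points contains all late iterates once $\eta$ is small enough.

Our model of a task follows the hypothesis that fine-tuning has low intrinsic dimension \cite{intrinsic}. The inputs of the layer lie in one $k$-dimensional subspace, and its outputs are read through another.

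\begin{definition}
A \textbf{generic task} of dimension $k$ is a sequence of losses, indexed by the width $d$, of the form
\[
L(\Delta)=\ell(M),\qquad M=d^{-2}U^T\Delta V\in\R^{k\times k}.
\]
Here $\ell$ is fixed, and the empirical distributions of the rows of $U\in\R^{d\times k}$ and of $V\in\R^{d\times k}$ each converge to $\mathcal N(0,I_k)$, weakly and in second moment. A \textbf{learned update} is an accumulation point of the matrices $M$ at end points, as $d\to\infty$ with $r,\gamma_r,\lambda,\zeta$ fixed.
\end{definition}

The condition on $U,V$ holds almost surely for independent standard Gaussian entries. It still holds after the columns are made orthogonal with length $\sqrt d$, so it covers uniformly random subspaces. The factor $d^{-2}$ fixes the units. The dimension $k$ may be larger or smaller than $r$.

Let $\xi\sim\mathcal N(0,1)$ and $h(z)=|z|-\log(1+|z|)$. Define
\begin{equation}\label{eq:J}
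\Omega(\rho)=2\sup_{t\ge0}\big\{t\sqrt\rho-\E\,h(t\xi)\big\},\qquad
J(M)=\ell(M)+r\zeta\,\Omega\!\left(\frac{\|M\|_*}{\Gamma_r}\right).
\end{equation}
The function $\Omega$ is nonnegative, increasing and convex, and it is finite exactly on $[0,2/\pi)$. The second term of $J$ is therefore a barrier for the ball $\|M\|_*<S_r$, and it vanishes inside that ball as $\zeta\to0$.

\begin{theorem}\label{thm:main}
Consider a generic task and any $r,\gamma_r,\lambda,\zeta$. Almost surely, every learned update $\hat M$ has rank at most $r$ and nuclear norm less than $S_r$, and
\begin{equation}\label{eq:opt}
J(\hat M)\le J(M')
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\ell(M)=\frac12\|M-M^\star\|_F^2$ and $\rank M'\le r$;
\item[(b)] $\ell$ is convex, $r\ge k$, and $M'$ is arbitrary;
\item[(c)] $\mu I\preceq\nabla^2\ell\preceq\nu I$ with $\mu>0$, and $\rank M'\le r/(1+4\nu^2/\mu^2)$.
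\end{enumerate}
If only $0\preceq\nabla^2\ell\preceq\nu I$, then \eqref{eq:opt} holds for all $M'$ with $\nu S_r\|M'\|_*/r$ added to the right side.
\end{theorem}

The proof is in appendix \ref{app:main}. The bound on the nuclear norm is the easy half. The map $b\mapsto U^Tb/d$ sends the unit cube, asymptotically, to a Euclidean ball of radius $\sqrt{2/\pi}$. So each of the $r$ components contributes at most $2\gamma_r/(\pi\lambda^2)$.

The main point is that training uses this allowance optimally. A rotation of two components leaves $BA$ unchanged, but it changes the implicit barrier of AdamW. We show that, in the wide limit, this yields a direction of negative curvature whenever the two components have different sizes. Hence all components end with the same size, and the $2dr$ entrywise barriers merge into one function of the nuclear norm.

For regression the theorem gives the loss in closed form.

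\begin{corollary}\label{cor:law}
In case (a), let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M^\star$, padded with zeros. The loss of a learned update is almost surely a constant, and as $\zeta\to0$ this constant tends to the value of \eqref{eq:problem}, namely
\begin{equation}\label{eq:loss}
\mathcal L_r=\frac12\sum_{j\le r}\min\{\sigma_j,\tau\}^2+\frac12\sum_{j>r}\sigma_j^2,\qquad
\tau=\min\Big\{t\ge0:\sum_{j\le r}(\sigma_j-t)_+\le S_r\Big\}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\mathcal L_r$ equals the best rank-$r$ loss if and only if \eqref{eq:law} holds.
\item[(ii)] This happens for all $k$ and all targets with $\|M^\star\|_F\le c$ if and only if $\gamma_r\ge\pi\lambda^2c/(2\sqrt r)$.
\item[(iii)] If $\gamma_r=\alpha/r$, then $S_r=S$ does not depend on $r$, and $\mathcal L_r-\mathcal L_{r'}\le S^2/r$ for all $r'>r$ and all targets. The loss is exactly constant once $r$ reaches the rank of the projection of $M^\star$ onto the ball $\|M\|_*\le S$.
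\item[(iv)] Let $k\ge2r$ and $\sigma_j=j^{-\kappa}$ for $j\le k$, with $\frac12<\kappa<1$. Let $\gamma_r=\alpha r^{-\delta}$ with $0\le\delta\le1$. Then, with constants independent of $r$ and $k$,
\[
\mathcal L_r=\Theta\Big(r^{-(2\kappa-1)\min\{1,\,(1-\delta)/(1-\kappa)\}}\Big).
\]
\end{enumerate}
\end{corollary}

In (iv), rsLoRA attains the optimal rate $r^{1-2\kappa}$ for every such $\kappa$. Every exponent $\delta>\frac12$ misses that rate for some $\kappa$. With $\delta=1$ the loss stays bounded away from zero at all ranks.

The order of limits matters. We have $\Omega(\rho)>\rho$ for $\rho>0$. Taking $M'=0$ in \eqref{eq:opt} and using convexity shows that $\hat M=0$ whenever $\zeta\lambda^2/\gamma_r\ge\|\nabla\ell(0)\|_\op$. So if $\zeta$ is held fixed while $\gamma_r\to0$, learning eventually stops altogether, even for rsLoRA. Note also that the corollary gives the smallest adequate scaling factor. It says nothing about the instability that a large factor can cause at a fixed learning rate.

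\section{Results Beyond the Main Setting}\label{sec:beyond}

The exact constant in \eqref{eq:law} uses Gaussian geometry. The special role of $1/\sqrt r$ does not. Write $\|\Delta\|=\|\Delta\|_F/d$ for the root mean square of the entries. Call a loss $L\ge0$ \emph{admissible} if it is convex and analytic, $L(0)\le1$, and $\nabla^2L[E,E]\le\|E\|^2$ everywhere. Let $\mathcal D_k$ be the set of $d\times d$ matrices of rank at most $k$ with entries in $[-1,1]$. These are the updates of rank at most $k$ in the cube where full fine-tuning with AdamW and unit weight decay ends.

\begin{theorem}\label{thm:all}
Let the width $d$ be arbitrary, and put $k_r=\min\{r,\Gamma_r^2\}$.
\begin{enumerate}
\item[(a)] Let $1\le k\le k_r$, and choose $\epsilon$ so that $r\zeta=(\Gamma_r^2/k)^{1/3}+\Gamma_r/\sqrt r$. For every admissible loss, almost surely every end point satisfies
\[
L(\Delta)\le\min_{D\in\mathcal D_k}L(D)+7\,(k/k_r)^{1/6}.
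\]
\item[(b)] Let $k$ be a power of two dividing $d$. There is an admissible loss with $L(0)=\frac12$ and $\min_{\mathcal D_k}L=0$ such that, for every $\epsilon>0$, almost surely every end point satisfies
\[
L(\Delta)\ge\tfrac12-(k_r/k)^{1/2}.
\]
\end{enumerate}
\end{theorem}

Thus $k_r$ is, up to constants, the rank that the adapter can use. It is bounded for $\gamma_r=\alpha/r$. At fixed $\lambda$, it is proportional to $r$ if and only if $\sqrt r\gamma_r$ is bounded below. In (a), $\epsilon$ is tuned and is not negligible. Part (b) uses only the rank and a bound on the entries of the factors. It therefore also holds at any step, with minibatches and with or without weight decay, if $1/\lambda$ in $\Gamma_r$ is replaced by the right side of \eqref{eq:speed}.

Our last result concerns the opposite extreme of very short training, from the exact standard initialization.

\begin{proposition}\label{prop:two}
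Consider a generic task with $\ell(M)=\frac12\|M-\sigma I_k\|_F^2$ and $\sigma>0$. Take $\lambda=\epsilon=0$, reading $0/0$ as $0$. Let $B_0=0$, and let $A_0$ have iid centered Gaussian entries with a positive variance that is bounded in $d$. After two steps of Adam,
\[
\lim_{d\to\infty}\E\,\ell(M)=\frac12\Big(k\sigma^2-2r\sigma\vartheta+\frac{r(k+r-1)}{k}\vartheta^2\Big),\qquad
\vartheta=\frac4\pi\,\frac{\sqrt{1+\beta_2}}{1+\beta_1}\,\gamma_r\eta^2 .
\]
\end{proposition}

The best choice is $\vartheta=\sigma k/(k+r-1)$. This is within a factor of two of $\sigma\min\{1,k/r\}$, which is again the mean of the top $r$ singular values. It achieves at least half of the largest decrease in loss possible at rank $r$. For $k=1$ it holds $\eta^2r\gamma_r$ fixed, in agreement with the single-example rule of \cite{mua}. For $k=r$ and a target of unit Frobenius norm it gives $\gamma_r\eta^2=\Theta(1/\sqrt r)$. Both results of this section are proved in appendix \ref{app:more}.

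\section{Conclusion}

For regression in generic position in a wide layer, we determined the loss that full-batch AdamW reaches with an adapter of any rank and scaling factor. The rank limits how many directions are learned, and $r\gamma_r/\lambda^2$ limits their total size. The scaling factor that a task needs is therefore set by its spectrum, and $1/\sqrt r$ is the smallest order that serves every target of bounded Frobenius norm.

Our results are mathematical, and we report no experiments. They concern the training loss of one square adapter. The convergence theorems give no rates, assume exact gradients, and exclude a null set of initializations that we have not shown to avoid $B_0=0$. Fine-tuning in practice often stops well before weight decay equilibrates. Proving the analogue of \eqref{eq:law} for general spectra at such intermediate times, with minibatch noise, is the main question left open.

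\begin{thebibliography}{99}

\bibitem{intrinsic} A.~Aghajanyan, S.~Gupta, L.~Zettlemoyer. Intrinsic dimensionality explains the effectiveness of language model fine-tuning. ACL, 2021.

\bibitem{barakat} A.~Barakat, P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.

\bibitem{biderman} D.~Biderman et al. LoRA learns less and forgets less. \emph{TMLR}, 2024.

\bibitem{bdl} J.~Bolte, A.~Daniilidis, A.~Lewis. The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.} 17, 2007.

\bibitem{lion} L.~Chen, B.~Liu, K.~Liang, Q.~Liu. Lion secretly solves constrained optimization: as Lyapunov predicts. ICLR, 2024.

\bibitem{mua} N.~Chen, S.~Villar, S.~Hayou. Learning rate scaling across LoRA ranks and transfer to full finetuning. arXiv:2602.06204, 2026.

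\bibitem{ha} W.~Ha, H.~Liu, R.~F.~Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. \emph{SIAM J. Optim.} 30, 2020.

\bibitem{lora} E.~Hu et al. LoRA: low-rank adaptation of large language models. ICLR, 2022.

\bibitem{jang} U.~Jang, J.~D.~Lee, E.~K.~Ryu. LoRA training in the NTK regime has no spurious local minima. ICML, 2024.

\bibitem{rslora} D.~Kalajdzievski. A rank stabilization scaling factor for fine-tuning with LoRA. arXiv:2312.03732, 2023.

\bibitem{kim} J.~Kim, J.~Kim, E.~K.~Ryu. LoRA training provably converges to a low-rank global minimum or it fails loudly (but it probably won't fail). arXiv:2502.09376, 2025.

\bibitem{kobayashi} S.~Kobayashi, Y.~Akram, J.~von Oswald. Weight decay induces low-rank attention layers. NeurIPS, 2024.

\bibitem{lee} J.~D.~Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I.~Jordan, B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.

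\bibitem{adamw} I.~Loshchilov, F.~Hutter. Decoupled weight decay regularization. ICLR, 2019.

\bibitem{rushka} M.~Rushka, D.~Klabjan. Rank-accuracy trade-off for LoRA: a gradient-flow analysis. arXiv:2602.10212, 2026.

\bibitem{schulman} J.~Schulman and Thinking Machines Lab. LoRA without regret. 2025.

\bibitem{srebro} N.~Srebro, J.~Rennie, T.~Jaakkola. Maximum-margin matrix factorization. NeurIPS, 2004.

\bibitem{xieli} S.~Xie, Z.~Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. arXiv:2404.04454, 2024.

\bibitem{tp} G.~Yang, E.~Littwin. Tensor programs IVb: adaptive optimization in the infinite-width limit. arXiv:2308.01814, 2023.

\bibitem{zhang} R.~Y.~Zhang. Improved global guarantees for the nonconvex Burer--Monteiro factorization via rank overparameterization. arXiv:2207.01789, 2022.

\bibitem{hidden} Z.~Zhang et al. The hidden power of scaling factor in LoRA optimization. arXiv:2606.12883, 2026.

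\end{thebibliography}

\appendix

\section{Proof of theorem \ref{thm:main}}\label{app:main}

Replacing $\theta$ by $\lambda\theta$ turns the parameters $(\gamma_r,\eta,\epsilon,\lambda)$ into $(\gamma_r/\lambda^2,\eta\lambda,\epsilon/\lambda,1)$. It preserves $\Delta$, $\Gamma_r$ and $\zeta$. Whenever $\lambda>0$ we therefore assume $\lambda=1$, and we write $\gamma=\gamma_r$ and $\Gamma=r\gamma$.

For $z\in\R$ and $|x|<1$, let
\[
\psi(z)=h'(z)=\frac{z}{1+|z|},\qquad \phi(x)=-|x|-\log(1-|x|)=\sum_{j\ge2}\frac{|x|^j}{j}.
\]
Then $\phi'=\psi^{-1}$ and $\phi''(x)=(1-|x|)^{-2}$. The functions $\phi$ and $h$ are convex conjugates:
\begin{equation}\label{eq:fenchel}
\phi(x)\ge xz-h(z),\quad\text{with equality when }x=\psi(z).
\end{equation}
Let $f(\theta)=L(\gamma BA)$. On the open cube $\mathcal C=(-1,1)^{2dr}$ define the $C^2$ function
\[
F(\theta)=f(\theta)+\epsilon\sum_i\phi(\theta_i),\qquad\epsilon=\zeta/d .
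\]
Its sublevel sets are compact subsets of $\mathcal C$. We call $\theta$ \emph{second-order critical} if $\nabla F(\theta)=0$ and $\nabla^2F(\theta)\succeq0$.

\subsection{The dynamics at a fixed width}

\begin{lemma}\label{lem:dyn}
For almost every $\theta_0\in\mathcal C$ there is a second-order critical point $\theta^*$ such that every end point $\theta$ lies in $\mathcal C$ and satisfies $F(\theta)\le F(\theta^*)$.
\end{lemma}

\begin{proof}
We use two published results.
\begin{itemize}
\item Near a critical point $\theta^*$ of a subanalytic $C^1$ function $F$, one has $|F-F(\theta^*)|^a\le C|\nabla F|$ for some $a\in(0,1)$ and some $C$ \cite{bdl}.
\item For a $C^1$ map of an open set into itself with everywhere invertible derivative, the orbits that converge to a fixed point where the derivative has an eigenvalue of modulus greater than one start from a null set \cite{lee}.
\end{itemize}
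The first applies to our $F$, which agrees on each closed orthant with a function analytic on $\mathcal C$. It implies that $F$ has finitely many critical values on each compact set.

\emph{The flow.} Consider the $C^1$ vector field $Z(\theta)=-\psi(\nabla f(\theta)/\epsilon)-\theta$. Since $-\theta_i=\psi(-\phi'(\theta_i))$, we have $Z=-W\nabla F$, where $W$ is diagonal with continuous positive entries
\[
W_{ii}=\frac1\epsilon\int_0^1\psi'\big(-\phi'(\theta_i)+t\,\partial_iF/\epsilon\big)\,dt .
\]
The solution of $\dot\theta=Z(\theta)$ from $\theta_0$ thus stays in a sublevel set of $F$. There $-\frac{d}{dt}F\ge c\,|\nabla F|\,|\dot\theta|$ for some $c>0$. The solution has an accumulation point $\theta^*$, which is critical because $F$ strictly decreases away from critical points. Near $\theta^*$, the first result gives $-\frac d{dt}(F-F(\theta^*))^{1-a}\ge c'|\dot\theta|$ with $c'>0$. So the trajectory has finite length and converges to $\theta^*$.

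At a critical point, $DZ=-W\nabla^2F$ is similar to $-W^{1/2}\nabla^2F\,W^{1/2}$. It has a positive eigenvalue if $\nabla^2F$ has a negative one. The second result, applied to the time-one map of the flow, shows that $\theta^*$ is second-order critical for almost every $\theta_0$.

\emph{The iterates.} By \eqref{eq:speed} the iterates stay in a compact set that does not depend on $\eta$, and each step has length $O(\eta)$. Hence $|g_{n-j}-g_n|\le Cj\eta$. The normalized weights in $\hat m_n$ and $\hat v_n$ are at most $\beta_1^j$ and $\beta_2^j$. The triangle inequality in the weighted $\ell_1$ and $\ell_2$ norms gives $\hat m_n=g_n+O(\eta)$ and $\sqrt{\hat v_n}=|g_n|+O(\eta)$. Since $\epsilon>0$,
\begin{equation}\label{eq:euler}
\theta_{n+1}=\theta_n+\eta Z(\theta_n)+O(\eta^2),\quad\text{uniformly in }n.
\end{equation}
Choose $F(\theta^*)<c_1<c_2$ with no critical value in $[c_1,c_2]$. The flow enters $\{F<c_1\}$ in finite time. By \eqref{eq:euler} and Gronwall's inequality, so do the iterates when $\eta$ is small. On $\{F\le c_2\}$,
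\[
F(\theta_{n+1})=F(\theta_n)-\eta\,(\nabla F^TW\nabla F)(\theta_n)+O(\eta^2).
\]
For small $\eta$, a step from $\{c_1\le F\le c_2\}$ decreases $F$, and a step from $\{F\le c_1\}$ cannot pass $c_2$. So the iterates remain in $\{F\le c_2\}$, and all end points lie in this compact set. Let $c_2\downarrow F(\theta^*)$.
\end{proof}

\subsection{Second-order critical points in the wide limit}

Let
\[
\chi(t)=\frac d{dt}\E\,h(t\xi)=\E[\xi\psi(t\xi)]=\E\frac{t\xi^2}{1+t|\xi|},\qquad t\ge0.
\]
This function increases strictly from $0$ to $\E|\xi|=\sqrt{2/\pi}$, and $\chi(t)/t$ decreases strictly from $1$. So the rule $\omega(\chi(t)^2)=t/\chi(t)$, with $\omega(0)=1$, defines a continuous, strictly increasing function on $[0,2/\pi)$.

For $\rho=\chi(t)^2$, the supremum in \eqref{eq:J} is attained at $t$, and $\Omega'(\rho)=\omega(\rho)$. For $\rho\ge2/\pi$ the supremum is infinite, because $t\sqrt\rho-\E h(t\xi)\ge\E\log(1+t|\xi|)$. With $\Omega(0)=0$, this proves the properties of $\Omega$ stated in section \ref{sec:main}. Gaussian integration by parts also gives
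\begin{equation}\label{eq:stein}
\E\,\psi'(t\xi)=1/\omega(\chi(t)^2).
\end{equation}

Let $u_i$ and $v_j$ be the rows of $U$ and $V$, and let $u\sim\mathcal N(0,I_k)$. Convergence of second moments gives uniform integrability. Hence
\begin{equation}\label{eq:lln}
\frac1d\sum_iH_d(u_i)\to\E\,H(u)
\end{equation}
whenever $H_d\to H$ locally uniformly, $H$ is continuous, and $|H_d(u)|\le C(1+|u|^2)$. The same holds for $V$.

Put $x_s=V^Ta_s/d$ and $y_s=U^Tb_s/d$, so that $M=\gamma\sum_sy_sx_s^T$. These vectors are bounded on $\mathcal C$, uniformly in $d$. We write $\sigma_r(M)$ for the $r$th singular value of $M$, which is zero if $\rank M<r$. The next lemma does not assume convexity.

\begin{lemma}\label{lem:wide}
Along a sequence of widths $d\to\infty$, let $\theta_d^*$ be second-order critical points for which all $x_s,y_s$ converge. Let $M$ be the limiting update, with compact singular value decomposition $M=P\Sigma Q^T$. Then $\|M\|_*<S_r$ and $F(\theta_d^*)\to J(M)$. Moreover, with $\tau=(\zeta/\gamma)\,\omega(\|M\|_*/\Gamma)$,
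\begin{equation}\label{eq:kkt}
-\nabla\ell(M)=\tau PQ^T+N,\qquad P^TN=0,\quad NQ=0,\qquad \|N\|_\op\le\tau+\nu\,\sigma_r(M),
\end{equation}
for any $\nu\ge0$ such that $\nabla^2\ell(M)\preceq\nu I$.
\end{lemma}

\begin{proof}
Let $R=-\nabla\ell(M)$, $p_s=\gamma Rx_s/\zeta$ and $p'_s=\gamma R^Ty_s/\zeta$. These symbols denote limits, and $p_{s,d}\to p_s$ denotes the corresponding vector at width $d$.

\emph{Step 1: the first-order condition.} The equation $\partial F/\partial B_{is}=0$ reads $B_{is}=\psi(u_i\cdot p_{s,d})$. By \eqref{eq:lln}, $y_s=\E[u\,\psi(u\cdot p_s)]$. This vector has the direction of $p_s$ and length $\chi(|p_s|)$. Therefore $|y_s|^2<2/\pi$ and $p_s=\omega(|y_s|^2)y_s$. In the same way $p_s'=\omega(|x_s|^2)x_s$.

We have $p_s\cdot y_s=p_s'\cdot x_s$, and $\rho\,\omega(\rho)$ is strictly increasing. So $|x_s|^2=|y_s|^2$; call this value $\rho_s$. Thus
\begin{equation}\label{eq:pairs}
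Rx_s=\tau_sy_s,\qquad R^Ty_s=\tau_sx_s,\qquad\tau_s=(\zeta/\gamma)\,\omega(\rho_s)>0 .
\end{equation}
The equality case of \eqref{eq:fenchel} gives
\begin{equation}\label{eq:pen}
\frac1d\sum_i\phi(B_{is})\to p_s\cdot y_s-\E\,h(u\cdot p_s)=\tfrac12\Omega(\rho_s),
\end{equation}
and likewise for the rows of $A$.

\emph{Step 2: the second-order condition.} Fix vectors $\dot x_s\perp x_s$ and $\dot y_s\perp y_s$. At width $d$, take the direction
\[
\dot B_{is}=\omega(\rho_s)\,\psi'(u_i\cdot p_{s,d})\,(u_i\cdot\dot y_s),
\]
and define $\dot A$ in the same way. The Gaussian variables $u\cdot\dot y_s$ and $u\cdot p_s$ are independent. By \eqref{eq:stein}, \eqref{eq:lln} and the identity $\phi''(\psi(z))\psi'(z)=1$,
\[
\frac1d\sum_iu_i\dot B_{is}\to\dot y_s,\qquad
\frac1d\sum_i\phi''(B_{is})\dot B_{is}^2\to\omega(\rho_s)|\dot y_s|^2 .
\]
Put $\dot M=\gamma\sum_s(\dot y_sx_s^T+y_s\dot x_s^T)$. In the limit, $\nabla^2F(\theta^*_d)\succeq0$ gives
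\begin{equation}\label{eq:second}
\nabla^2\ell(M)[\dot M,\dot M]-2\gamma\sum_s\dot y_s^TR\dot x_s+\gamma\sum_s\tau_s\big(|\dot x_s|^2+|\dot y_s|^2\big)\ge0 .
\end{equation}

\emph{Step 3: all components have the same size.} Suppose $\rho_s>\rho_t$, so that $\tau_s>\tau_t$. By \eqref{eq:pairs}, $R^TRx_s=\tau_s^2x_s$ and $R^TRx_t=\tau_t^2x_t$. Hence $x_s\perp x_t$, and similarly $y_s\perp y_t$. We may therefore use the rotation
\[
(\dot x_s,\dot y_s)=(x_t,y_t),\qquad(\dot x_t,\dot y_t)=-(x_s,y_s),
\]
with all other directions zero. It has $\dot M=0$, and the left side of \eqref{eq:second} equals
\[
-2\gamma(\tau_s\rho_s+\tau_t\rho_t)+2\gamma(\tau_s\rho_t+\tau_t\rho_s)=-2\gamma(\tau_s-\tau_t)(\rho_s-\rho_t)<0 .
\]
This is a contradiction. So all $\rho_s$ equal some $\rho$, and all $\tau_s$ equal some $\tau$.

Let $X,Y\in\R^{k\times r}$ have columns $x_s,y_s$. Then $RX=\tau Y$ and $R^TY=\tau X$, which gives $\tau Y^TY=Y^TRX=\tau X^TX$. So there are compact singular value decompositions $X=Q\Lambda^{1/2}O^T$ and $Y=P\Lambda^{1/2}O^T$ with the same $\Lambda$ and $O$. It follows that $M=P(\gamma\Lambda)Q^T$ and
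\[
\|M\|_*=\gamma\operatorname{tr}X^TX=\Gamma\rho<S_r .
\]
This identifies $\tau$, and \eqref{eq:pen} gives $F(\theta_d^*)\to J(M)$. Also $RQ=\tau P$ and $R^TP=\tau Q$, so $N=R-\tau PQ^T$ satisfies $P^TN=0$ and $NQ=0$.

\emph{Step 4: the remaining gradient is small.} Suppose $N\ne0$, and let $y,x$ be unit left and right singular vectors for $\|N\|_\op$. They are orthogonal to the columns of $Y$ and of $X$, respectively. Let $w\in\R^r$ be a unit eigenvector of $X^TX$ for its smallest eigenvalue, which is $\sigma_r(M)/\gamma$. Take $\dot x_s=w_sx$ and $\dot y_s=w_sy$. Then $\dot M=\gamma\big(y(Xw)^T+(Yw)x^T\big)$, so $\|\dot M\|_F^2=2\gamma\sigma_r(M)$. Now \eqref{eq:second} gives
\[
2\gamma\nu\sigma_r(M)-2\gamma\|N\|_\op+2\gamma\tau\ge0.\qedhere
\]
\end{proof}

\subsection{Global optimality}

\begin{proof}[Proof of theorem \ref{thm:main}]
Almost surely, lemma \ref{lem:dyn} applies at every width. Let $\hat M$ be a learned update, obtained from end points $\theta_d$, and let $\theta^*_d$ be given by that lemma. Pass to a subsequence on which the projected components of $\theta_d$ converge to vectors $\hat x_s,\hat y_s$, and those of $\theta_d^*$ converge as well. Let $M$ and $\tau$ be given by lemma \ref{lem:wide}.

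For each $p\in\R^k$, \eqref{eq:fenchel} gives
\[
\frac1d\sum_i\phi(B_{is})\ge p\cdot\frac{U^Tb_s}{d}-\frac1d\sum_ih(u_i\cdot p).
\]
Apply this at $\theta_d$, let $d\to\infty$, and optimize over $p$. The lower limit of the left side is at least $\frac12\Omega(|\hat y_s|^2)$. The same holds for $A$. Also $\|\hat M\|_*\le\frac\gamma2\sum_s(|\hat x_s|^2+|\hat y_s|^2)$. Since $\Omega$ is convex and increasing, Jensen's inequality yields
\[
J(\hat M)\le\liminf F(\theta_d)\le\lim F(\theta^*_d)=J(M)<\infty .
\]
In particular $\|\hat M\|_*<S_r$, and clearly $\rank\hat M\le r$.

It remains to compare $M$ with $M'$. Put $G=\ell+\tau\|\cdot\|_*$. The number $\tau$ is the derivative of the convex function $t\mapsto r\zeta\,\Omega(t/\Gamma)$ at $t=\|M\|_*$. Hence
\[
J(M')-J(M)\ge G(M')-G(M).
\]

\emph{Case (a).} Here $\nu=1$, and \eqref{eq:kkt} says that $M^\star=P(\Sigma+\tau I)Q^T+N$ with $\|N\|_\op\le\tau+\sigma_r(M)$. If $\rank M=r$, the first term carries the top $r$ singular values of $M^\star$. If $\rank M<r$, it carries exactly those that exceed $\tau$. In both cases $M$ and $M^\star$ have a common ordered singular value decomposition, and $\sigma_j(M)=(\sigma_j(M^\star)-\tau)_+$ for $j\le r$. By von Neumann's trace inequality,
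\[
G(M')\ge\sum_j\Big[\tfrac12\big(\sigma_j(M')-\sigma_j(M^\star)\big)^2+\tau\sigma_j(M')\Big],
\]
with equality at $M'=M$. Among matrices of rank at most $r$, the matrix $M$ minimizes every term on the right. So $G(M')\ge G(M)$.

\emph{The other cases.} Suppose $\nabla^2\ell\succeq\mu I$ with $\mu\ge0$. In case (b), take $\nu=\|\nabla^2\ell(M)\|_\op$. Let $R=-\nabla\ell(M)$ and $M'_\perp=(I-PP^T)M'(I-QQ^T)$.

Split $N=N_1+N_2$ into scalar multiples of $N$ with $\|N_1\|_\op\le\tau$ and $\|N_2\|_\op\le\nu\sigma_r(M)$. Then $\|\tau PQ^T+N_1\|_\op\le\tau$, so
\[
\langle R,M'\rangle\le\tau\|M'\|_*+\nu\sigma_r(M)\|M'_\perp\|_*,\qquad\langle R,M\rangle=\tau\|M\|_* .
\]
Combined with the lower bound on the Hessian, this gives
\begin{equation}\label{eq:gap}
G(M')-G(M)\ge\frac\mu2\|M'-M\|_F^2-\nu\,\sigma_r(M)\|M'_\perp\|_* .
\end{equation}

In case (b), either $\sigma_r(M)=0$, or $M$ is invertible and $M'_\perp=0$. So \eqref{eq:gap} is nonnegative.

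In case (c), let $q=\rank M'<r$. Since $M'_\perp=(M'-M)_\perp$, we have $\|M'_\perp\|_*\le\sqrt q\,\|M'-M\|_F$. The Eckart--Young theorem gives $\sqrt{r-q}\,\sigma_r(M)\le\|M'-M\|_F$. The hypothesis on $q$ is equivalent to $\nu\sqrt{q/(r-q)}\le\mu/2$, so \eqref{eq:gap} is nonnegative.

The last assertion of the theorem follows from \eqref{eq:gap}, because $\sigma_r(M)\le S_r/r$ and $\|M'_\perp\|_*\le\|M'\|_*$.
\end{proof}

\section{Proofs of the additional results}\label{app:more}

\subsection{Proof of corollary \ref{cor:law}}

By theorem \ref{thm:main}(a), every learned update minimizes $J$ over matrices of rank at most $r$. Von Neumann's trace inequality reduces this problem to a strictly convex one in the top $r$ singular values. So all minimizers have the same nuclear norm, and hence the same loss.

This loss is at least the value of \eqref{eq:problem}. It is at most $J(M')$ for every $M'$ with $\rank M'\le r$ and $\|M'\|_*<S_r$, and $J(M')\to\ell(M')$ as $\zeta\to0$. Such matrices are dense in the feasible set of \eqref{eq:problem}, so the loss tends to the value of \eqref{eq:problem}. The trace inequality reduces that problem to projecting $(\sigma_1,\dots,\sigma_r)$ onto the $\ell_1$ ball of radius $S_r$. The projection is soft thresholding at $\tau$, which proves \eqref{eq:loss}.

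(i) The best rank-$r$ loss is $\frac12\sum_{j>r}\sigma_j^2$. It is attained exactly when $\tau=0$, that is, when $\sum_{j\le r}\sigma_j\le S_r$.

(ii) We have $\sum_{j\le r}\sigma_j\le c\sqrt r$, with equality when $\sigma_1=\dots=\sigma_r=c/\sqrt r$.

(iii) Let $\ell_S$ be the minimum of $\ell$ on the ball $\|M\|_*\le S$. The last assertion of theorem \ref{thm:main} gives $\ell_S\le\mathcal L_r\le\ell_S+S^2/r$ for every $r$. By \eqref{eq:problem}, $\mathcal L_r=\ell_S$ as soon as the minimizer on the ball has rank at most $r$.

(iv) Let $m\ge1$ be the number of indices $j\le r$ with $\sigma_j>\tau$. Since $\tau<\sigma_m$ and $k\ge2m$,
\[
\mathcal L_r=\tfrac12m\tau^2+\tfrac12\sum_{m<j\le k}j^{-2\kappa}=\Theta(m^{1-2\kappa}).
\]
We have $S_r\ge\sum_{j\le m}(\sigma_j-\sigma_m)\ge\lfloor m/2\rfloor(2^\kappa-1)m^{-\kappa}$. If $m<r$, then $\tau>0$, and so $S_r=\sum_{j\le m}(\sigma_j-\tau)=O(m^{1-\kappa})$. As $S_r=\Theta(r^{1-\delta})$ is bounded below, $m=\Theta(\min\{r,S_r^{1/(1-\kappa)}\})$. The claim follows. \qed

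\subsection{Proof of theorem \ref{thm:all}}

We keep the normalization $\lambda=1$. In this proof $\langle E,E'\rangle=d^{-2}\sum_{ij}E_{ij}E'_{ij}$, and $\|a\|^2=d^{-1}\sum_ja_j^2$ for vectors. Thus $\|ba^T\|=\|b\|\|a\|$.

(a) By lemma \ref{lem:dyn} and $L\le F$, it suffices to bound $F$ at a second-order critical point. Let $R$ be minus the gradient of $L$ there, with respect to this inner product, and put $e=r\zeta$. Differentiating $F$ along rescalings of $B$ and of $A$ gives
\[
\frac\zeta d\sum_{i,s}B_{is}\phi'(B_{is})=\frac\zeta d\sum_{s,j}A_{sj}\phi'(A_{sj})=\langle R,\Delta\rangle .
\]
We have $x\phi'(x)\ge2\phi(x)\ge x^2$. Together with convexity of $L$, this shows that for every matrix $D$,
\begin{equation}\label{eq:dual}
F\le L(\Delta)+\langle R,\Delta\rangle\le L(D)+\langle R,D\rangle,\qquad
\zeta\sum_s\big(\|a_s\|^2+\|b_s\|^2\big)\le2\langle R,\Delta\rangle .
\end{equation}
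Taking $D=0$ shows that the nonnegative numbers $L(\Delta)$ and $\langle R,\Delta\rangle$ are at most $1$. Smoothness gives $0\le L(\Delta+R)\le L(\Delta)-\frac12\|R\|^2$, so $\|R\|\le\sqrt2$. By \eqref{eq:dual}, some component $(a,b)=(a_s,b_s)$ has $\|a\|^2+\|b\|^2\le2/e$. For this component, $\|a\|+\|b\|\le2/\sqrt e$.

Let $C_a=\diag(1-|a_j|)$ and $C_b=\diag(1-|b_i|)$. For $\|x\|=\|y\|=1$, perturb only this component, in the direction $\dot a=C_ax$, $\dot b=C_by$. The barrier contributes exactly $2\zeta$ to the second derivative of $F$. The first variation of $\Delta$ has norm at most $\gamma(\|a\|+\|b\|)\le2\gamma/\sqrt e$. So $\nabla^2F\succeq0$ implies
\[
2\gamma\,\langle R,C_b\,yx^TC_a\rangle\le2\zeta+4\gamma^2/e .
\]

Now let $D\in\mathcal D_k$. Its singular value decomposition writes it as a combination of such matrices $yx^T$, with nonnegative coefficients of sum at most $\sqrt k\,\|D\|\le\sqrt k$. The $(i,j)$ entry of $D-C_bDC_a$ is at most $|b_i|+|a_j|$ in absolute value, so $\|D-C_bDC_a\|\le2/\sqrt e$. Therefore
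\[
\langle R,D\rangle\le\sqrt k\Big(\frac e\Gamma+\frac{2\Gamma}{re}\Big)+\frac{2\sqrt2}{\sqrt e}.
\]
With $e=(\Gamma^2/k)^{1/3}+\Gamma/\sqrt r$, the right side is at most
\[
(1+2\sqrt2)(k/\Gamma^2)^{1/6}+3(k/r)^{1/2}\le7(k/k_r)^{1/6}.
\]
Substituting into \eqref{eq:dual} proves (a).

(b) Let $D$ be the Kronecker product of a $k\times k$ Hadamard matrix with the all-ones matrix of size $d/k$. Let $L(\Delta)=\frac12\|\Delta-D\|^2$. The matrix $D$ lies in $\mathcal D_k$ and has $k$ nonzero singular values, all equal to $d/\sqrt k$. So $\langle D,ba^T\rangle\le1/\sqrt k$ whenever $a$ and $b$ have entries in $[-1,1]$.

End points lie in the cube by lemma \ref{lem:dyn}. Hence
\[
L(\Delta)\ge\tfrac12-\langle D,\Delta\rangle\ge\tfrac12-\Gamma/\sqrt k .
\]
The Eckart--Young theorem gives $L(\Delta)\ge\frac12(1-r/k)_+\ge\frac12-\sqrt{r/k}$. The larger of these two bounds is the claim. \qed

\subsection{Proof of proposition \ref{prop:two}}

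The matrices $M$ along the trajectory depend on $A_0$ only through the initial vectors $x_s=V^Ta_s/d$. These are independent centered Gaussians with covariance $\sigma_A^2V^TV/d^2$, where $\sigma_A^2$ is the variance of the entries of $A_0$. Since $V^TV/d\to I$, we can couple the widths so that, almost surely, $x_s\to0$ and $x_s/|x_s|\to z_s$. Here the $z_s$ are independent uniform unit vectors.

Each average below has the form $\frac1d\sum_iu_iH_d(u_i)$, or the same with $v_j$. The functions $H_d$ are uniformly bounded. They converge to a multiple of $\sign(u\cdot z_s)$, locally uniformly off the hyperplane $z_s^\perp$. That hyperplane has Gaussian measure zero, so the average converges to the same multiple of $\E[u\sign(u\cdot z_s)]=\sqrt{2/\pi}\,z_s$.

In the first step the gradient in $A$ is zero, so $A$ does not move, and $B_{is}$ becomes $\eta\sign(u_i\cdot x_s)$. Hence $y_s\to\eta\sqrt{2/\pi}\,z_s$. After this step $M\to0$, and so $R=\sigma I-M\to\sigma I$.

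In the second step, the ratio of the new gradient of $B_{is}$ to the old one is $u_i\cdot Rx_s/(\sigma\,u_i\cdot x_s)$. As a function of $u_i$, it tends to $1$ off $z_s^\perp$. So the Adam step again tends to $\eta\sign(u_i\cdot z_s)$, and $y_s\to2\eta\sqrt{2/\pi}\,z_s$. The entry $A_{sj}$ receives its first nonzero gradient. By \eqref{eq:adamw} it moves by
\[
\eta\,\frac{\sqrt{1+\beta_2}}{1+\beta_1}\,\sign(v_j\cdot R^Ty_s),
\]
with $R$ and $y_s$ evaluated after the first step. Hence $x_s\to\eta\frac{\sqrt{1+\beta_2}}{1+\beta_1}\sqrt{2/\pi}\,z_s$.

After two steps, therefore, $M\to\vartheta\sum_sz_sz_s^T$. The Adam steps are bounded and the initial $x_s$ have bounded moments of all orders, so the expected loss converges. The formula follows from $\operatorname{tr}\sum_sz_sz_s^T=r$ and $\E\|\sum_sz_sz_s^T\|_F^2=r+r(r-1)/k$. \qed

\end{document}
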